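# When one-way 2D traffic attains its minimum cut: topology-based control with a density-dependent flow direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the throughput of a rectangular district of one-way streets. Traffic obeys a two-dimensional scalar conservation law with time-independent demand and supply. The flux is $C^1$ and space-dependent, and its components are unimodal. Its direction may change with the density, so the equation does not split into one-dimensional ones.

Suppose that, as the density grows, the flow vector runs around a convex loop, in the same sense at every point. We prove that the flow then converges from every initial state to a maximum flow, whose stream function is a shortest-path distance. The throughput therefore equals the minimum cut. Every outflow profile compatible with the capacities and the demand is realized by a constant exit control. For $C^2$ fluxes that turn nondegenerately, with demand and supply bounded away from zero, the density reaches equilibrium in finite time.

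For space-independent fluxes, the convex loop condition is also necessary for the minimum-cut formula to hold for all boundary data. If the sense of rotation varies in space, the throughput can be an arbitrarily small fraction of the minimum cut.

## I. INTRODUCTION

A city that manages a congested district needs to know how many vehicles the district can pass, and whether actions on its perimeter are enough to reach that number. For one road obeying the LWR model [1], [2], the answer is the capacity of the narrowest section. For a district, reservoir models [3] keep only the total number of vehicles. The 2D-LWR model [4] also keeps their position, and so it can see bottlenecks.

Tumash, Canudas-de-Wit and Delle Monache [5] designed a boundary control for this model from the network topology and capacities alone. They assume that the direction of the flow does not depend on the density. Each streamline then behaves as a separate road, and its exit supply is set just below its smallest capacity. Convergence is argued on the linearized error equation. Their later work treats nonlinear control of a single road [6] and a multi-directional system [7].

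A fixed direction is a special case. If eastbound and northbound streets have fundamental diagrams that are not proportional, the flow vector turns as the density changes. The same happens in the 2D highway model of [8]. The streamlines then depend on the solution, and traffic may bypass a bottleneck or obstruct other traffic. The capacities still give an upper bound, the minimum cut. Nothing in the dynamics refers to this bound, and it is not clear that it is ever reached.

Our main contribution is a condition under which it is reached: the vector fundamental diagram is a convex loop with the same orientation everywhere. For a rectangular one-way district with unimodal flux components, we prove the following for entropy solutions with arbitrary initial data.

- If the direction turns monotonically with the density, in one common sense, the flow converges to a unique steady flow (Theorem 1).
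- Under the convex loop condition, this is an explicit maximum flow (Theorem 2), and constant exit controls realize every feasible outflow profile (Theorem 3). Fixed directions are included.
- If the turning is nondegenerate and the boundary data are bounded away from zero, the density converges in finite time (Theorem 4).
- For space-independent fluxes, the convex loop condition characterizes the minimum-cut formula (Theorem 5). For space-dependent ones, the common orientation cannot be dropped (Theorem 6).

The static side of the problem is classical. Planar maximum flows can be built from uppermost paths [9] or dual distances [10], and continuous versions appear in [11], [12]. On finite graphs, dynamics that attain the minimum cut under distributed routing were obtained in [13]. To our knowledge, no such result was known for a multidimensional conservation law that does not reduce to one dimension.

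Two analytic ideas are borrowed. Averaging entropy inequalities over small sublevel sets of a stream function, in order to obtain a viscosity property, comes from [14] and [15]. An interior viscosity property is not enough here, because the zero flow has it too, and most of the work concerns the boundary. Weighted $L^1$ functionals give finite-time control in [16] when all wave velocities point into one half-space. This fails for traffic, where waves run both forward and backward, so we use the stream function as the weight.

## II. MOTIVATION

### A. 2D-LWR model

Let $D=(0,L_1)\times(0,L_2)$. Vehicles enter through the south and west sides, $\Gamma_{in}$, and leave through the east and north sides, $\Gamma_{out}$. Both arcs are oriented from $A=(L_1,0)$ to $B=(0,L_2)$, and $\partial_s$ denotes the derivative along them. We write $a^\perp=(-a_2,a_1)$, $a\times a'=a^\perp\cdot a'$ and $e=(1,1)$.

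The density is $\rho=m(x)u$. Here $m\in C^1(\bar D)$ is the positive jam density and $u\in[0,1]$. Put $M=\int_D m$. The dynamics are
$$m(x)\,\partial_t u+\nabla\cdot F(x,u)=0. \tag{1}$$
Throughout the paper we assume:

**(A)** $F=(F_1,F_2)\in C^1(\bar D\times[0,1])$ and $F(x,0)=F(x,1)=0$. Each $F_i(x,\cdot)$ is nondecreasing on $[0,c_i(x)]$ and nonincreasing on $[c_i(x),1]$, where $c_i\in C^1(\bar D;(0,1))$.

The flux may vanish on part of $D$, so rivers and other obstacles are allowed.

On $\partial D$, let $(f,c)$ be $(F_1,c_1)$ on the vertical sides and $(F_2,c_2)$ on the horizontal ones. Capacity, demand and supply are
$$f_{max}=f(x,c),\qquad \mathcal D(x,k)=f(x,k\wedge c),\qquad \mathcal S(x,k)=f(x,k\vee c).$$
The boundary conditions are
$$\text{inflow}=\min\{D_{in},\mathcal S(x,u)\},\qquad \text{outflow}=\min\{\mathcal D(x,u),S_{out}\}. \tag{2}$$
Let $g$ equal $D_{in}$ on $\Gamma_{in}$ and $S_{out}$ on $\Gamma_{out}$. It is measurable and independent of time. Larger values having no effect, we take $0\le g\le f_{max}$. The boundary is *open* where $g=f_{max}$.

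To give (1)–(2) a weak form, set
$$G(a,a')=\mathbf 1_{a>a'}\big(F(x,a)-F(x,a')\big),\qquad 
b(x,k)=\begin{cases}g-\mathcal D(x,k)&\text{on }\Gamma_{in},\\ \mathcal S(x,k)-g&\text{on }\Gamma_{out},\end{cases}$$
and $b^\pm=\max(\pm b,0)$. A *solution* with initial state $u_0$ is a measurable function $u$ with values in $[0,1]$ such that
$$\iint\Big[m(u-k)^+\zeta_t+G(u,k)\cdot\nabla\zeta-\mathbf 1_{u>k}\,\zeta\,\nabla\!\cdot F(\cdot,k)\Big]+\int_D m(u_0-k)^+\zeta(0)+\iint_{\partial D}b^+\zeta\ge0, \tag{3+}$$
$$\iint\Big[m(k-u)^+\zeta_t+G(k,u)\cdot\nabla\zeta+\mathbf 1_{u<k}\,\zeta\,\nabla\!\cdot F(\cdot,k)\Big]+\int_D m(k-u_0)^+\zeta(0)+\iint_{\partial D}b^-\zeta\ge0 \tag{3−}$$
for all $k\in[0,1]$ and all Lipschitz $\zeta\ge0$ with compact support in $[0,\infty)\times\bar D$.

This is the usual entropy solution [17]–[19], with the boundary term written through $g$. If a boundary trace satisfies (2), the inward components of $G(u,k)$ and $G(k,u)$ are at most $b^+$ and $b^-$. A *steady state* is a time-independent solution.

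We also use *processes* $u(t,x,\alpha)$, $\alpha\in(0,1)$, which represent Young measures. For them, (3±) are required after averaging in $\alpha$. Brackets $\langle\cdot\rangle$ denote this average, taken independently for different processes. The next lemma adapts standard theory [17], [20], [21] and is proved in the Appendix.

**Lemma 1.**

(a) *If a process $u$ satisfies (3+) and a process $w$ satisfies (3−), with the same $F$ and $g$, then*
$$\mathcal K_{u,w}(\zeta):=\iint\big\langle m(u-w)^+\zeta_t+G(u,w)\cdot\nabla\zeta\big\rangle\ge0 \tag{4}$$
*for all Lipschitz $\zeta\geq0$ with compact support in $(0,\infty)\times\bar D$.*

(b) *Each $u_0$ has exactly one solution, and it is uniformly continuous from $[0,\infty)$ to $L^1(D)$. The evolution preserves order and is nonexpansive in $L^1(m\,dx)$.*

(c) *Let $u^n$ be steady states for data $(F^n,g^n)$. Suppose that $F^n\to F$ uniformly, that $\nabla\cdot F^n(\cdot,k)\to\nabla\cdot F(\cdot,k)$ in $L^1$ for a.e. $k$, and that $g^n\to g$ in $L^1$. Then a subsequence converges, as a Young measure, to a steady process solution for $(F,g)$.*

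Taking $k=0$ in (3+) and $k=1$ in (3−) shows that every solution has a bounded *boundary flow* $q\le g$, defined by
$$\iint\big[mu\,\zeta_t+F(x,u)\cdot\nabla\zeta\big]=\iint_{\Gamma_{out}}q\zeta-\iint_{\Gamma_{in}}q\zeta \tag{5}$$
for $\zeta$ supported in $t>0$. For a steady state or steady process solution, $J=\langle F(x,u)\rangle$ is divergence free. It has a Lipschitz *stream function* $h$, with
$$\nabla h=J^\perp,\qquad h(A)=0,\qquad q=\partial_s h .$$
Its total outflow is $h(B)$.

### B. 2D problem as a shortest path problem

The curve $u\mapsto F(x,u)$ is a loop that starts and ends at $0$. Its convex hull $K_x$ is the *capacity set*. It consists of the flows that the location $x$ can carry on average.

**Definition.** The flux *turns monotonically* if

**(T)** $F(x,a)\times F(x,a')\ge0$ for all $x$ and all $a\le a'$.

It is a *convex loop* if

**(C)** $c_1\le c_2$, and for each $x$ either $K_x$ is a segment or a point, or $F(x,\cdot)$ runs once counterclockwise around $\partial K_x$, pauses being allowed.

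Condition (C) implies (T). Clockwise loops are covered by exchanging the two axes.

The following *reflection* will halve some arguments:
$$\tilde x=(L_2-x_2,\,L_1-x_1),\qquad \tilde u=1-u,\qquad \tilde F(\tilde x,\tilde u)=(F_2,F_1)(x,u). \tag{6}$$
It exchanges $\Gamma_{in}$ with $\Gamma_{out}$ and (3+) with (3−). It preserves (A), (T), (C), the stream function and the roles of $A$ and $B$.

An oriented segment in $\bar D$ with unit direction $\tau$ has *capacity*
$$\int\max_{u}\,F(x,u)\times\tau\;ds\ \ge 0 .$$
The exception is a boundary segment run in the direction from $A$ to $B$, whose capacity is $\int g\,ds$. Let $\ell(x,x')$ be the infimum of the capacities of polygonal paths from $x$ to $x'$, and put
$$d(x)=\ell(A,x),\qquad Q_{max}=d(B). \tag{7}$$
A path from $A$ to $B$ separates the entry from the exit, so $Q_{max}$ is the minimum cut. It depends only on the sets $K_x$ and on $g$.

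A Lipschitz function $\psi$ is an *admissible potential* if $\psi(A)=0$, $\partial_s\psi\le g$, and $\nabla\psi=\sigma^\perp$ with $\sigma(x)\in K_x$ a.e. These are the stream functions of the steady flows that respect all capacities. In particular, every $h$ above is admissible.

**Lemma 2** (cf. [10]–[12]). *Every admissible $\psi$ satisfies $\psi(x')-\psi(x)\le\ell(x,x')$. The function $d$ is the largest admissible potential.*

*Proof.* We have $\nabla\psi\cdot\tau=\sigma\times\tau$. Integrating on almost every parallel segment and using continuity, the increment of $\psi$ along a segment is at most $\int\max_uF\times\tau$. Together with $\partial_s\psi\le g$, this gives the first claim.

Conversely, the increment of $d$ along any segment is at most its capacity. So $d$ is Lipschitz and $\partial_sd\le g$. At a point of differentiability, write $\nabla d=\sigma^\perp$. Then $\sigma\times\tau\le\max_uF\times\tau$ for all $\tau$, which means $\sigma\in K_x$. ∎

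When the direction is fixed, admissible potentials depend only on the streamline coordinate $\eta$ of [5]. With flows measured per unit $\eta$, formula (7) becomes the bottleneck formula used there:
$$Q_{max}=\int\min\big\{D_{in},\ \min_\xi\phi_{max},\ S_{out}\big\}\,d\eta .$$

## III. CONTROL DESIGN

We first show that the long-run flow does not depend on the initial state. We then identify it and design the control.

### A. Steady state

**Theorem 1.**

(i) *Under (A), all steady states have the same boundary flow $q^*$, and every solution satisfies*
$$\int_0^\infty\!\!\int_{\partial D}|q-q^*|\le M .$$

(ii) *Under (A) and (T), all steady states and steady process solutions have the same flow $J^*$. Every solution satisfies $F(\cdot,u(t))\to J^*$ in $L^1(D)$ as $t\to\infty$.*

We call $Q=\int_{\Gamma_{out}}q^*$ the *throughput*.

*Proof.* By Lemma 1(b), the solutions starting from $0$ and from $1$ are monotone in time. They converge in $L^1$ to steady states $u_-\le u_+$.

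(i) Let $u,w$ be steady process solutions. By (4), $\int\langle G(u,w)\rangle\cdot\nabla\zeta\ge0$ for every Lipschitz $\zeta\ge 0$ on $\bar D$. Adding a constant removes the sign restriction, so
$$\int_D\langle G(u,w)\rangle\cdot\nabla\zeta=0\qquad\text{for every Lipschitz }\zeta. \tag{8}$$
Since $J_u-J_w=\langle G(u,w)-G(w,u)\rangle$, the two boundary flows agree.

Now let $u$ be any solution. The functionals $\mathcal K_{u,u_+}$ and $\mathcal K_{u_+,u}$ are nonnegative measures. Testing with functions of $t$ alone shows that their masses add up to at most $\int m|u_0-u_+|\le M$. By (5), their difference is the boundary measure with density $\pm(q-q^*)$. This proves (i).

(ii) Let $w=u_+$ and let $u$ be a steady process solution. By (T),
$$\big(G(u,w)+G(w,u)\big)\cdot\nabla h_w=|F(x,w)\times F(x,u)| .$$
Thus (8) with $\zeta=h_w$ gives $J_u\times J_w=0$ a.e.

Put $y=h_u-h_w$ and $J=J_u+J_w$. Then $J\cdot\nabla y=0$, and $y=0$ on $\partial D$. Testing $\nabla\cdot J=0$ with $y^2\,e\cdot x$ gives $\int y^2\,e\cdot J=0$. Both flows have nonnegative components, so $|\nabla y|\le e\cdot J$. Hence $y\nabla y=0$, and $y\equiv0$.

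For convergence, consider first a solution $\hat u$ with $u_-\le\hat u\le u_+$. Both bounds carry the flow $J^*$, so unimodality gives $F_i(x,\hat u)\ge J_i^*$ for $i=1,2$. Apply (4) to $(\hat u,u_-)$ with the weight $L_1+L_2-e\cdot x$. We obtain
$$\int_0^\infty\!\!\int_D|F(x,\hat u)-J^*|\le\int_0^\infty\!\!\int_De\cdot\big(F(x,\hat u)-J^*\big)\le(L_1+L_2)M .$$
Uniform continuity in time yields $F(\cdot,\hat u(t))\to J^*$.

An arbitrary solution $u$ lies between the solutions starting from $0$ and $1$. For large $t_0$, the state $u(t_0)$ is therefore arbitrarily close in $L^1$ to $(u(t_0)\vee u_-)\wedge u_+$. The solution $\hat u$ starting from the latter stays equally close to $u$ in $L^1(m\,dx)$ forever. This completes the proof. ∎

### B. Optimal equilibrium

**Theorem 2.** *Assume (A) and (C). For any measurable, time-independent demand and supply,*
$$J^*=(\partial_2d,\,-\partial_1d),\qquad Q=Q_{max}.$$
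*Thus the flow converges from every initial state to this maximum flow, and for all $T>0$*
$$\Big|\int_0^T\!\!\int_{\Gamma_{out}}q-T\,Q_{max}\Big|\le M .$$

Lemma 2 gives $h\le d$. The reverse inequality rests on the following comparison.

**Lemma 3.** *Assume (A) and (C). Suppose also that $F(x,u)\ne0$ for $0<u<1$, and that $g$ is continuous on each closed side. Let $\varphi\in C^1(\bar D)$ satisfy $\varphi(A)=0$ and*
$$\nabla\varphi=\sigma^\perp,\quad\sigma(x)\in\operatorname{int}K_x\ \text{ on }\bar D,\qquad\partial_s\varphi<g\ \text{ on each closed side}. \tag{9}$$
*Then the stream function $h$ of any steady state $u$ satisfies $h\ge\varphi$.*

*Proof.* Steps 1–3 show that $h-\varphi$ has no local minimum, relative to $\bar D$, at a point $x_0\notin\{A,B\}$. Step 4 deals with $B$.

Suppose there is such a minimum. By the reflection (6), we may assume $x_0\notin\Gamma_{out}$. So $x_0$ is an interior point, a point of the west side $W$, a point of the south side $S$, or their common corner $O$. Below, "side" means a side containing $x_0$.

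*Step 1: three density levels.* Put $v(k)=F(x_0,k)-\sigma(x_0)$. By (C) and (9), $v$ never vanishes. Its polar angle $\Theta(k)$ is continuous and nondecreasing, and runs from some $\Theta_0\in(-\pi,-\pi/2)$ to $\Theta_0+2\pi$. For small $\gamma>0$, choose $k_1<k_2<k_3$ with
$$\Theta(k_1)=-\pi/2+\gamma,\qquad\Theta(k_2)=\gamma,\qquad\Theta(k_3)=\pi .$$
For each side $\Sigma$, let $N_\Sigma=\{j:\mathcal D(x_0,k_j)<g(x_0)\}$.

We have $v_1\le C\gamma$ on $[0,k_1]$ and $v_2\le C\gamma$ on $[0,k_2]$. Moreover, $F_i(x_0,\cdot)$ is maximal at a point where $v_i>0$, hence before $k_3$. By (9), we can therefore fix $\gamma$ so small that
$$N_W=\{1\}\text{ or }\{1,2\},\qquad N_S=\{1,2\}. \tag{10}$$

The vectors $v(k_j)$ positively span the plane. So there is a counterclockwise triangle with vertices $P_0,P_1,P_2$ such that, with $P_3=P_0$,
$$P_j-P_{j-1}=\lambda_j\,v(k_j),\qquad\lambda_j>0 .$$
Its top side $P_2P_0$ is horizontal, and $P_0$ is its only leftmost point. Translate it so that the origin is an interior point close to $P_0$. Then
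$$(P_1)_1>0,\qquad(P_2)_1>0,\qquad(P_2)_2>0. \tag{11}$$

Define $P(k)=P_0+\sum_{k_j<k}\lambda_jv(k_j)$. This is a vertex. By monotonicity of $\Theta$, the vector $v(k)$ is a nonnegative combination of the directions of the two edges at that vertex. Since the origin is inside the triangle,
$$P(k)\times v(k)\ge c_0>0\qquad\text{for all }k\in[0,1]. \tag{12}$$

*Step 2: an entropy inequality.* Let $\zeta\ge0$ be Lipschitz and supported near $x_0$. For any level $k$ and any collection $\mathcal N$ of sides,
$$\int_DG(u,k)\cdot\nabla\zeta+\sum_{\Sigma\in\mathcal N}\int_\Sigma\big(q-f(x,k)+b^-\big)\zeta+\sum_{\Sigma\notin\mathcal N}\int_\Sigma b^+\zeta\ \ge\ -C\int_D\zeta. \tag{13}$$
If $\zeta$ vanishes on the sides in $\mathcal N$, this follows from (3+). If it vanishes on the other sides, it follows from (3−), from (5), and from the identity $G(u,k)=G(k,u)+F(x,u)-F(x,k)$. In general, cut off a disc of radius $r$ around $O$, which costs $O(r)$. Then use a partition of unity and let $r\to0$.

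*Step 3: the contradiction.* Near $x_0$, set
$$y=(h-\varphi)-(h-\varphi)(x_0)+|x-x_0|^2,\qquad\zeta=(\delta-y)^+,$$
and extend $\zeta$ by zero. The set $U=\{\zeta>0\}$ has positive area and shrinks to $x_0$ as $\delta\to0$. Uniformly on $U$,
$$\nabla\zeta=-v(u)^\perp+o(1).$$
Let $Z_W=\int_W\zeta$ and $Z_S=\int_S\zeta$. The divergence theorem gives
$$(Z_W,Z_S)=-\int_D\nabla\zeta=\int_Uv(u)^\perp+o(|U|). \tag{14}$$
In particular, $Z_W,Z_S=O(|U|)$.

Apply (13) with $k=k_j$ and $\mathcal N=\{\Sigma:j\in N_\Sigma\}$. Multiply by $\lambda_j$ and sum over $j$. The right side is $o(|U|)$. The functions $b^\pm$ that appear are continuous and vanish at $x_0$, so they also contribute $o(|U|)$.

On $U$ we have $G(u,k)\cdot\nabla\zeta=\mathbf 1_{u>k}\,v(u)\times v(k)+o(1)$. By (14), the area terms add up to
$$\int_Uv(u)\times\big(P(u)-P_0\big)+o(|U|)=-\int_UP(u)\times v(u)-(Z_W,Z_S)\cdot P_0+o(|U|).$$

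On $W$ we have $q-f(x,k)=\partial_2y-v_1(k)+o(1)$. On $S$ we have $q-f(x,k)=-\partial_1y-v_2(k)+o(1)$. Since $\zeta$ is a function of $y$,
$$\int_W\zeta\,\partial_2y=\int_S\zeta\,\partial_1y=\tfrac12\zeta(O)^2 .$$
By (10), the boundary terms add up to
$$-Z_W\,(P_n-P_0)_1-Z_S\,(P_2-P_0)_2+\tfrac12\zeta(O)^2\Big(\sum_{j\le n}\lambda_j-\lambda_1-\lambda_2\Big)+o(|U|),$$
where $n=|N_W|\in\{1,2\}$. If $x_0\notin W$, then $Z_W=\zeta(O)=0$ and the value of $n$ is irrelevant. The term containing $\zeta(O)$ is nonpositive.

The terms in $P_0$ cancel, and we are left with
$$\int_UP(u)\times v(u)+Z_W\,(P_n)_1+Z_S\,(P_2)_2\le o(|U|).$$
This contradicts (11) and (12).

*Step 4: the corner $B$.* The minimum of $h-\varphi$ is attained at $A$ or $B$. It remains to exclude $Q=h(B)<\varphi(B)$.

Suppose this holds. Approximate $z\mapsto\min(z,Q)$ locally uniformly by smooth functions $\chi$ with $\chi(0)=0$ and $0<\chi'\le1$. Since $0\in K_x$, each $\chi(\varphi)$ satisfies (9). So $h-\chi(\varphi)$ is also minimal at $A$ or $B$, and in the limit $h\ge\min(\varphi,Q)$.

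On the other hand $h\le Q$, because $\partial_1h\le0\le\partial_2h$. Thus $h=Q$ near $B$. The flow vanishes there, so $u\in\{0,1\}$ a.e. near $B$.

By (9), $g>0$. Choose $k<c_1(B)$ such that $F_1(B,k)$ is positive and smaller than the value of $g$ at $B$ on the west side. Then $b^-(\cdot,k)=0$ near $B$ on the west side. The same holds on the north side, since $k<c_2$. For $\zeta\geq 0$ supported near $B$, (3−) reads
$$\int_{\{u=0\}}\big[F(x,k)\cdot\nabla\zeta+\zeta\,\nabla\cdot F(\cdot,k)\big]\ge0 .$$
Take $\zeta=(r-x_1-\varepsilon(L_2-x_2))^+$, with first $\varepsilon$ and then $r$ small. The integrand is negative wherever $\zeta>0$. Hence $u=1$ a.e. near $B$. The reflected argument gives $u=0$ a.e. near $B$, a contradiction. ∎

*Proof of Theorem 2.* We approximate the given problem by problems to which Lemma 3 applies.

*The flux.* For $\delta>0$, form a loop from the three translated arcs
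$$F(x,[0,c_1])+(\delta,0),\qquad F(x,[c_1,c_2])+(\delta,\delta),\qquad F(x,[c_2,1])+(0,\delta).$$
Join them to each other and to the origin by four segments of length $\delta$, pointing east, north, west and south in this order. By (A) and (C), this loop runs once counterclockwise around $K_x+[0,\delta]^2$.

Assign to its seven pieces consecutive subintervals of $[0,1]$, with lengths proportional to
$$\delta,\quad c_1,\quad\delta,\quad c_2-c_1+\delta,\quad\delta,\quad1-c_2,\quad\delta .$$
At relative position $r$ in a subinterval, let the parameter of the corresponding piece be at relative position $\vartheta_\delta(r)$. Here $\vartheta_\delta$ is an increasing $C^1$ bijection of $[0,1]$ with $\vartheta_\delta'(0)=\vartheta_\delta'(1)=0$ and $\vartheta_\delta'\le2$, and $\vartheta_\delta'\to1$ locally uniformly on $(0,1)$.

The resulting flux $F^\delta$ satisfies (A) and (C), with critical values at the midpoints of the third and fifth subintervals. It vanishes only at $u=0$ and $u=1$. It is bounded in $C^1$ and converges uniformly to $F$. Also $\partial_xF^\delta(x,k)\to\partial_xF(x,k)$ whenever $k\notin\{0,c_1(x),c_2(x),1\}$. So it converges as required in Lemma 1(c).

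*The potential.* Mollify $d$, compose it with a slight contraction toward the centre of $D$, and subtract the value at $A$. This gives $\psi_n\in C^\infty(\bar D)$ converging uniformly to $d$. Their gradients $\sigma_n^\perp$ satisfy $\operatorname{dist}(\sigma_n(x),K_x)\to0$ uniformly, and $\partial_s\psi_n\rightharpoonup\partial_sd$ in $L^2(\partial D)$.

By Mazur's lemma, convex combinations give smooth functions $\psi^\delta$, with $\nabla\psi^\delta=(\sigma^\delta)^\perp$, such that
$$|\psi^\delta-d|\le\delta,\qquad\operatorname{dist}(\sigma^\delta(x),K_x)<\delta/2,\qquad\|\partial_s\psi^\delta-\partial_sd\|_{L^1(\partial D)}\le\delta .$$
Take continuous $\tilde g^\delta\ge0$ converging to $g$ in $L^1$, and put
$$\varphi^\delta=\psi^\delta+\tfrac\delta2(L_1-x_1+x_2),\qquad g^\delta=\delta+\min\big\{f_{max},\ \max(\tilde g^\delta,\partial_s\psi^\delta)\big\}.$$
Then $\varphi^\delta$ satisfies (9) for $(F^\delta,g^\delta)$. Since $\partial_sd\le g\le f_{max}$, we have $g^\delta\to g$ in $L^1$.

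*The limit.* By Lemma 3, steady states for $(F^\delta,g^\delta)$ have stream functions $h^\delta\ge\varphi^\delta$. By Lemma 1(c), a subsequence of the $h^\delta$ converges uniformly to the stream function of a steady process solution for $(F,g)$. By Theorem 1(ii), this is the stream function $h$ of $J^*$. Hence $h\ge d$, and so $h=d$. The remaining claims follow from Theorem 1. ∎

### C. Control design at the exit

We compare exit control with a much larger class of actions. A *controlled evolution* is a bounded triple $(u,J,q)$ that satisfies (5) with $J(t,x)$ in place of $F(x,u)$, and is subject only to
$$0\le u\le1,\qquad J(t,x)\in K_x,\qquad q\le D_{in}\ \text{ on }\Gamma_{in}.$$
This includes time-dependent or feedback metering on the whole boundary. It also includes interior speed limits that multiply $F$ by a factor in $[0,1]$.

**Problem 1.** Given the capacity sets, the demand $D_{in}$ and a bounded desired outflow profile $q_d\ge0$ on $\Gamma_{out}$, decide whether $q_d$ can be sustained. If it can, find a control that produces it from every initial state.

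Let $\ell_0$ be the function $\ell$ computed with the given demand and an open exit.

**Theorem 3.** *Under (A) and (C), the following are equivalent.*

1. *For some controlled evolution and some $T_n\to\infty$, the mean outflows $T_n^{-1}\int_0^{T_n}q\,dt$ converge weakly to $q_d$.*
2. *$\int_p^{p'}q_d\,ds\le\ell_0(p,p')$ whenever $p$ precedes $p'$ on the closed arc $\Gamma_{out}$.*
3. *With the constant control $S_{out}=q_d$, every solution satisfies $\int_0^\infty\int_{\Gamma_{out}}|q-q_d|\le M$.*

*The largest sustainable total outflow is $\ell_0(A,B)$. It is attained by every constant control $S_{out}\ge\partial_s\ell_0(A,\cdot)$, including the open exit.*

*Proof.* (1 ⇒ 2). Along a subsequence, the time averages of $J$ and $q$ converge weakly. The limit flow is divergence free and lies in $K_x$. Its stream function is admissible for the open exit, and its derivative along $\Gamma_{out}$ is $q_d$. Apply Lemma 2.

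(2 ⇒ 3). Condition 2 implies $q_d\le f_{max}$. Set $S_{out}=q_d$ and $\psi(p)=\int_A^pq_d$ on $\Gamma_{out}$. Split a polygonal path from $A$ to $p\in\Gamma_{out}$ into segments of $\Gamma_{out}$ and excursions away from it. The capacity of each piece is at least the increment of $\psi$. For a forward excursion this is condition 2, and for a backward piece the increment is nonpositive. The path along $\Gamma_{out}$ gives equality. So $d=\psi$ on $\Gamma_{out}$, and Theorem 2 gives $q^*=q_d$. Now use Theorem 1(i).

(3 ⇒ 1). A solution is itself a controlled evolution.

Finally, condition 2 bounds the total outflow by $\ell_0(A,B)$. If $S_{out}\ge\partial_s\ell_0(A,\cdot)$, then $\ell_0(A,\cdot)$ remains admissible, so Theorem 2 gives $Q=\ell_0(A,B)$. ∎

The results so far concern the flow. The steady density need not be unique, since a queue of any length can stand between two equal bottlenecks on one road. Nondegenerate turning removes this ambiguity, even exactly at capacity.

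**Theorem 4.** *Assume (A) and $F\in C^2$. Suppose that, for every $x\in\bar D$,*
$$F\times\partial_uF>0\ \text{ for }0<u<1,\qquad\partial_uF\ne0\ \text{ for }u\in\{0,1\},$$
*and that $\operatorname{ess\,inf}g>0$. Then there are a steady state $u^*$ and a time $T_0$ such that every solution satisfies $u(t)=u^*$ for all $t\ge T_0$. If (C) also holds, $u^*(x)$ is a.e. the unique root of $F(x,u)=(\partial_2d,-\partial_1d)$.*

*Proof.* We first find a steady state bounded away from $0$ and $1$. For small $u$ we have $|(\nabla\cdot F)(x,u)|\le Cu$, and $e\cdot\partial_uF$ is bounded below by a positive constant. For large $\lambda$ and small $\varepsilon$, the function $w=\varepsilon\exp(-\lambda\,e\cdot x)$ therefore satisfies
$$\nabla\cdot[F(x,w)]\le0\ \text{ in }D,\qquad w\le c\ \text{ and }\ f(x,w)\le g\ \text{ on }\partial D .$$
Hence $w$ satisfies (3+). Reflection gives a smooth $\bar w$, with $w\le\bar w<1$ on $\bar D$, that satisfies (3−). By Lemma 1, the solution starting from $w$ increases in time to a steady state $u^*$ with $w\le u^*\le\bar w$. Let $h$ be its stream function and $F^*=F(x,u^*)$.

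Choose $\gamma>0$ with $e\cdot F^*\ge2\gamma$. Choose a compact interval $I\subset(0,1)$ outside which $e\cdot F\le\gamma$. Then $u^*\in I$. On $I$ the polar angle of $F$ has derivative bounded below, and it stays in $[0,\pi/2]$. So
$$F(x,a)\times F(x,a')\ge c_0\,(a'-a)\qquad\text{for }a\le a'\text{ in }I .$$

Define the Lyapunov weights $V_\pm=h\mp\kappa\,e\cdot x+\text{const}\ge0$. Where $u>u^*$,
$$G(u,u^*)\cdot\nabla V_+=F^*\times F(x,u)-\kappa\,e\cdot\big(F(x,u)-F^*\big).$$
This is at least $(c_0-C\kappa)(u-u^*)$ if $u\in I$, and at least $\kappa\gamma$ otherwise. The same computation applies to $V_-$ where $u<u^*$. For small $\kappa>0$ there is thus $\nu>0$, independent of the solution, such that
$$G(u,u^*)\cdot\nabla V_+\ge\nu\,m(u-u^*)^+,\qquad G(u^*,u)\cdot\nabla V_-\ge\nu\,m(u^*-u)^+ .$$

Use $(\nu t-V_+)^+$, cut off outside $(0,T)$, as a test function in (4). It vanishes at $t=0$, and we obtain
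$$\int_Dm\,(u(T)-u^*)^+\,(\nu T-V_+)^+\le0 .$$
So $u(T)\le u^*$ once $\nu T>\max V_+$. Likewise $u(T)\ge u^*$ once $\nu T>\max V_-$. The last claim follows from Theorem 2, because $F(x,\cdot)$ is injective and nonzero on $(0,1)$. ∎

## IV. EXAMPLES

### A. Urban networks

A direct extension of the Greenshields flux is
$$F(x,u)=u(1-u)\big[(1-u)\,a(x)+u\,a'(x)\big],\qquad a\times a'\ge0,$$
where $a,a'$ are $C^2$ vector fields with positive components. Light traffic follows $a$ and heavy traffic follows $a'$. The flux of [5] is the case $a=a'$.

This flux is a linear image, with nonnegative determinant, of the loop $\Lambda(u)=(u(1-u)^2,\,u^2(1-u))$. We have $\Lambda'\times\Lambda''=2-6u+6u^2>0$, and the tangent turns through $3\pi/2$, so $\Lambda$ is convex. Each component of $F$ has one critical point in $(0,1)$, which is nondegenerate and increases with $a_i'/a_i$. Thus (A) and (C) hold.

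Moreover $F\times\partial_uF=u^2(1-u)^2\,a\times a'$. So Theorem 4 applies when $a\times a'>0$ on $\bar D$ and $g$ is bounded away from zero.

For any space-independent convex loop with open boundaries, straight paths are shortest. The steady flow is then a fan centred at $A$, and
$$Q=\max_u\big(L_2F_1(u)+L_1F_2(u)\big).$$

### B. Sharpness of the result

By Theorem 1(i), the throughput is defined under (A) alone. We can therefore ask for which fluxes it equals the minimum cut.

**Theorem 5.** *Let $F$ satisfy (A) and be independent of $x$. Then $Q=Q_{max}$ for all boundary data if and only if (C) holds, for a suitable choice of $c_1,c_2$ and possibly after exchanging the axes.*

*Proof.* Sufficiency is Theorem 2. For necessity, we may assume that $K$ has interior points.

Fix $\sigma\in\partial K$. Take $g=\sigma_1$ on the vertical sides and $g=\sigma_2$ on the horizontal ones. The potential $\psi(x)=\sigma\times(x-A)$ is admissible and satisfies $\partial_s\psi=g$. So $Q=Q_{max}$ forces $h=\psi$ on $\partial D$ for any steady state $u$.

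Choose $\tau\ne0$ such that $\sigma$ maximizes $z\times\tau$ over $z\in K$. Then $\partial_\tau(h-\psi)\le0$ in $D$. With the boundary values, this gives $h\equiv\psi$, that is, $F(u)=\sigma$ a.e. Hence the loop covers all of $\partial K$.

By unimodality, the length of the loop in the norm $|z_1|+|z_2|$ is $2(\max F_1+\max F_2)$. This is also the length of $\partial K$ in that norm. A closed path that covers a rectifiable Jordan curve and has the same length runs around it exactly once, without backtracking.

After a possible exchange of axes, the loop is counterclockwise. It then reaches a rightmost point no later than a topmost one, so we can take $c_1\le c_2$. ∎

Convexity at each point is not enough if the orientation varies. The following is a continuum analogue of the Braess paradox, with unbounded loss.

**Theorem 6.** *For every integer $N\ge1$ there are a rectangle, boundary data and two fluxes satisfying (A) with the following properties. The fluxes have the same capacity sets. At each point, each flux is a convex loop of one orientation or the other, or a segment. One has throughput $1$, and the other has throughput at least $N$.*

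*Proof.* Let $D=(0,N)\times(0,1)$, and put
$$p(u)=4u(1-u),\qquad r(u)=p(u)\big(1-p(u)\big)\mathbf 1_{u>1/2}.$$
Take smooth 1-periodic functions $\kappa,\mu_-,\mu_+$ of $x_1$ such that:

- $\mu_\pm\ge0$ and $\int_0^1\mu_\pm=4$;
- modulo 1, $\mu_-$ has compact support in $(0,\frac12)$ and $\mu_+$ has compact support in $(\frac12,1)$;
- $\kappa\ge1$, $\kappa(\frac12)=1$, and $\kappa=2$ on both supports.

Define
$$F=\big(\kappa p(u),\ \mu_-r(1-u)+\mu_+r(u)\big),\qquad\hat F=\big(\kappa p(u),\ (\mu_-+\mu_+)\,r(u)\big).$$
Both satisfy (A), they have the same capacity sets, and $\hat F$ satisfies (C). The loop of $F$ is that of $\hat F$, run backward where $\mu_->0$.

Open the west and east sides. Open the south side on $\operatorname{supp}\mu_-$ and the north side on $\operatorname{supp}\mu_+$. Put $g=0$ elsewhere.

On each strip $n<x_1<n+1$, let $z(x_1)=-1+\frac14\int_n^{x_1}(\mu_-+\mu_+)$. Consider the field equal to $(1,z')$ on $\{z<x_2<z+1\}$ and to zero elsewhere. It is divergence free and lies in $K_x$; on the supports of $\mu_\pm$ it is a point of the loop where $p=\frac12$. In each strip it carries one unit from the south opening to the north opening. So $Q_{max}\ge N$, and $\hat F$ has throughput at least $N$ by Theorem 2.

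For $F$, define $u(x_1)$ by $\kappa p(u)=1$. Take the root $u\ge\frac12$ on $(0,\frac12)$ and the root $u\le\frac12$ on $(\frac12,1)$, modulo 1. Then $F(x,u)=(1,0)$ everywhere. The only discontinuities are upward jumps at integers, which are entropy shocks for the concave flux $\kappa p$.

Condition (2) holds on the west side, where $u\geq\frac12$, and on the east side, where $u\leq\frac12$. It holds on the south openings because the supply is zero there, and on the north openings because the demand is zero there. It is trivial on the closed parts. So $u$ is a steady state, and $Q=1$. ∎

## V. CONCLUSIONS

We asked when the capacities of a one-way district determine how much traffic it carries. If the vector fundamental diagram is a convex loop with a common orientation, the flow tends from any initial state to a maximum flow, which one shortest-path computation provides. A constant exit supply then sustains any outflow that actuation within the capacity sets could sustain. With nondegenerate turning and boundary data bounded away from zero, the density settles in finite time, and no margin below capacity is needed. Without a common orientation, the capacities do not determine the throughput even up to a constant factor.

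The results concern one class of vehicles, one entry arc and one exit arc. Multi-directional systems such as [7] are not covered.

## APPENDIX: PROOF OF LEMMA 1

The function $b(x,\cdot)$ is nonincreasing and uniformly Lipschitz. Choose a measurable $u_b$ with $b(x,u_b(x))=0$.

**(a)** For $\zeta$ vanishing near $\partial D$, inequality (4) is Kruzhkov's doubling of variables [17], averaged over the parameters of the two processes.

Now let $\zeta$ be supported near one side, away from the corners, and fix $\beta\in[0,1]$. Write $X=(t,x)$ and $\mathbf G(a,a')=(m(a-a')^+,G(a,a'))$. Then
$$\mathbf G(u,w)=\mathbf G(u,w\vee\beta)+\mathbf G(u\wedge\beta,w),\qquad\mathbf G(u,w\vee\beta)=\mathbf G(u\vee\beta,w)-\mathbf G(\beta,w).$$
Let $\mu\ge0$ be the measure on $(0,\infty)\times D$ defined by the left side of (3−) for $w$, with $k=\beta$. Up to a bounded function, it is the divergence of a bounded field. Hence it is finite on bounded sets.

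Use the test function $\zeta(X)\,\omega_r(Y-X)$, where the mollifier $\omega_r$ is shifted inward so that $Y$ stays in the interior. Apply (3+) in $X$ with $k=w(Y)\vee\beta$, noting that $b^+(x,k)\le b^+(x,\beta)$. Apply (3−) in $Y$ with $k=u(X)\vee\beta$, and subtract the identity defining $\mu$.

The source terms are bounded by $C\iint\zeta$. So is the error from evaluating the coefficients at $X$ instead of $Y$. Letting $r\to0$ gives
$$\iint\langle\mathbf G(u,w\vee\beta)\rangle\cdot\nabla_X\zeta\ge-\iint_{\partial D}b^+(x,\beta)\zeta-C\iint\zeta-\int\zeta\,d\mu .$$
Exchanging the roles of $u$ and $w$ gives the corresponding bound for $\mathbf G(u\wedge\beta,w)$, with $b^-$.

Apply these bounds to the part of $\zeta$ in a thin boundary strip, and apply the interior inequality to the rest. As the strip shrinks, the interior error terms vanish, and
$$\mathcal K_{u,w}(\zeta)\ge-\iint_{\partial D}|b(x,\beta)|\,\zeta\ge-C\iint_{\partial D}|u_b-\beta|\,\zeta .$$
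A fine partition of unity along the side, with $\beta$ a local mean of $u_b$ on each piece, makes the total error arbitrarily small. The corners are removed by cutoffs whose gradients tend to zero in $L^1$.

**(b)** Use the semi-discrete Engquist–Osher scheme [22] on a uniform rectangular grid. Consider a face with value $a$ to its west or south and value $a'$ on the other side. Its flux $H$ is the face average of
$$\mathcal D(x,a)+\mathcal S(x,a')-f_{max}(x),$$
built from the component of $F$ normal to the face. On boundary faces, the outer value is $u_b(x)$.

The scheme $m_j\dot u_j+\operatorname{Div}_jH(u)=0$ is monotone and preserves $[0,1]$. Monotonicity gives
$$m_j\frac{d}{dt}(u_j-k)^++\operatorname{Div}_j\big[H(u\vee k)-H(k)\big]+\mathbf 1_{u_j>k}\operatorname{Div}_jH(k)\le0 .$$
On a boundary face, the inward value of the bracket is at most the average of $b^+$. The analogous statements hold for $(k-u_j)^+$.

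Since $H$ is the sum of a function of $a$ and a function of $a'$, we can pass to a Young measure limit term by term as the mesh size tends to zero. This gives (3±) for a process and for all but countably many $k$. One-sided limits in $k$ give the remaining values.

From (3±),
$$\operatorname*{ess\,lim\,sup}_{t\to0}\int m\langle|u(t)-k|\rangle\zeta\le\int m|u_0-k|\zeta .$$
Approximating $u_0$ by step functions shows that $u_0$ is attained in $L^1$. Now (4) with $w=u$ shows that the process does not depend on $\alpha$. For two solutions, (4) gives uniqueness, order preservation and nonexpansiveness. Comparing $u$ with its time translates gives uniform continuity.

**(c)** We have $\mathcal D(x,k)=\max_{[0,k]}f$ and $\mathcal S(x,k)=\max_{[k,1]}f$, so the boundary terms converge in $L^1$. The other terms of (3±) pass to the Young measure limit for a.e. $k$. One-sided limits in $k$ finish the proof. ∎
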